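\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\INPUT}{\item[\textbf{Input:}]}

\title{Learning to Influence without Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ influential nodes in an unknown network when each sample reveals only a seed set and the size of its cascade. Balkanski, Immorlica, and Singer obtained a constant approximation for networks made of disjoint Erd\H{o}s--R\'enyi communities, each bounded away from its phase transition.

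We show that when the sampled seed sets are small, the communities can be dropped and only the distance from a phase transition is needed. On \emph{every} undirected independent cascade network, a polynomial time algorithm obtains an $\Omega(\epsilon^2/\log\log k)$ fraction of the optimum of the same network with its transmission rates multiplied by $1-\epsilon$. It follows that, on every graph, the algorithm is a polylogarithmic approximation to the true optimum for all edge probabilities outside a set of vanishing measure. The algorithm uses only cascades started by one or two seeds, however large $k$ is. Its analysis rests on a covariance inequality for percolation on arbitrary graphs.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ individuals whose adoption of a product triggers the largest expected cascade. When the network is known, the objective is submodular and can be approximated within nearly $1-1/e$~\cite{KKT03}. In \emph{learning to influence}, introduced by Balkanski, Immorlica, and Singer~\cite{BIS17}, the network is unknown. The only data is a record of past campaigns, which lists who was seeded and how many people adopted.

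Such data is in general too weak for submodular optimization. Coverage functions cannot be optimized from samples within a factor better than $2^{-\Omega(\sqrt{\log n})}$, under any distribution, and the best ratio for monotone submodular functions is roughly $n^{-1/4}$~\cite{BRS17}. Better guarantees come from stronger assumptions. Some restrict the function, by bounding its curvature~\cite{BRS16} or by drawing the network from a random graph model~\cite{BIS17,LNO21}. Others enrich the data, by revealing who adopted at each time step~\cite{CSZZ21} or by allowing queries that return the identities of nodes~\cite{EEMR22}.

\paragraph{Are communities necessary?} The algorithm \textsc{COPS} of~\cite{BIS17} measures the overlap between pairs of nodes and discards redundant ones. Its guarantee assumes that the network is a disjoint union of Erd\H{o}s--R\'enyi communities, redrawn for every sample, and that each community is a constant factor away from its phase transition. Social networks are fixed, contain hubs, and have groups that overlap and nest. The question raised in~\cite{BIS17} is which conditions on a network make learning to influence possible.

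\paragraph{Main result.} We show that no condition on the shape of an undirected network is needed. Let $f$ be the influence function, and let $\OPT(\beta)$ be the optimal influence of $k$ seeds when all transmission rates are multiplied by $\beta$. From polynomially many cascades with one or two seeds, our algorithm finds a set $S$ of at most $k$ nodes with
\[
\E[f(S)]\;\ge\;\Omega\!\left(\frac{\epsilon^2}{\log\log k}\right)\cdot\OPT(1-\epsilon)
\qquad\text{for every }\epsilon\in(0,1)
\]
(Theorem~\ref{thm:main}). This is an $\Omega(1/\log\log k)$ approximation to the true optimum whenever a small constant reduction of the rates costs only a constant factor in influence. The networks of~\cite{BIS17} have this property, because their supercritical communities remain supercritical.

Since the optimum can double at most $\log_2 n$ times as the rates grow, we also get a statement with no hypothesis on the network. On every graph, the algorithm is a $1/\poly\log n$ approximation for all edge probabilities outside a set of measure $o(1)$ (Corollary~\ref{cor:most}).

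\subsection{Technical overview}

A second order marginal contribution is an average of cascade sizes, so a rare but very large cascade can dominate it. We instead measure overlap separately at each scale $s$, through the bounded statistic $e^{-\text{size}/s}$. The resulting overlap matrix is a covariance matrix. It defines a concave quadratic lower bound on influence, which the algorithm maximizes.

The difficulty is to show that this lower bound is large somewhere. Two nodes can be correlated without being connected, so the covariance may overstate their overlap. In Section~\ref{sec:cov} we limit this effect to a logarithmic factor, on every graph. In Section~\ref{sec:general} we construct a substitute for ``one seed per community''. It is a fractional seed set that puts on each connected component a weight roughly no more than proportional to the size of that component. The construction adapts tools from the study of sharp phase transitions: the ghost vertex~\cite{AB87}, the stochastic comparison of Vanneuville~\cite{Van23}, and a sprinkling argument of the kind used in~\cite{DERST26}.

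\paragraph{Influence process.} As in~\cite{BIS17}, a network consists of a set $V$ of $n\ge2$ nodes and a probability $q_{ab}\in[0,1]$ for each unordered pair. The random graph $G$ contains each edge $ab$ independently with probability $q_{ab}$. We write $\cc(S)$ for the set of nodes connected to $S$ in $G$, including $S$, and $f(S)=\E|\cc(S)|$.

The \emph{rate} of an edge is $J_{ab}=-\log(1-q_{ab})$. The network \emph{at strength} $\beta>0$ has rates $\beta J_{ab}$, that is, probabilities $1-(1-q_{ab})^\beta$. Its influence function is $f_\beta$, and $\OPT(\beta)=\max_{|S|\le k}f_\beta(S)$, where $1\le k\le n$. For $\beta\le1$ these probabilities are at least $\beta q_{ab}$, so our guarantee also holds against the network with probabilities $(1-\epsilon)q_{ab}$. Logarithms are natural unless marked, and $y(T)=\sum_{a\in T}y_a$ for a vector $y$.

\paragraph{The learning to influence model.} The algorithm receives independent samples $(S_i,|\cc(S_i)|)$, where $S_i\sim\D$ and each sample uses a fresh realization of $G$. We assume that $\D$ gives probability at least $\rho\ge1/\poly(n)$ to every set of size one or two. The product distribution with marginals $1/n$ qualifies, with $\rho=1/(en^2)$. So does every bounded product distribution with $\Pr[S=\emptyset]\ge1/\poly(n)$, such as one with marginals in $[1/\poly(n),1/2]$ and $O(\log n)$ seeds in expectation.

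\section{The Algorithm}

The algorithm, \textsc{Scope}, rewards nodes for starting cascades of a given size and penalizes pairs of nodes for their overlap at that size.

\subsection{Description of \textsc{Scope}}

A \emph{scale} is a number $s\in\{1,2,4,\dots\}$ with $s\le n$. Let $\pi_s(a)=\Pr[s\le|\cc(a)|<2s]$.

\begin{definition}
For $h>0$ and $T\subseteq V$, let $u_h(T)=\E\, e^{-h|\cc(T)|}$. The \emph{overlap} of two nodes $a$ and $b$, possibly equal, is
\[
\Gamma_h(a,b)=u_h(\{a,b\})-u_h(\{a\})\,u_h(\{b\}).
\]
\end{definition}

All these quantities can be estimated from cascades with at most two seeds (Appendix~\ref{app:est}). The algorithm solves the following program over a vector $y\in\mathbb R^V$ and one vector $y^s\in\mathbb R^V$ per scale:
\begin{equation}\label{eq:qp}
\text{maximize}\quad \Psi=\sum_s s\Big(\langle\pi_s,y^s\rangle-5\,\langle y^s,\Gamma_{1/s}\,y^s\rangle\Big)
\quad\text{subject to}\quad 0\le y^s\le y,\quad y(V)\le k.
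\end{equation}

\begin{algorithm}[H]
\caption{\textsc{Scope}, learns to influence with SCale-wise Overlap PEnalties.}
\begin{algorithmic}
\INPUT Samples $\{(S_i,|\cc(S_i)|)\}$, budget $k$.
\STATE Estimate $\pi_s$ and $\Gamma_{1/s}$ for every scale $s$, and $f(\{a\})$ for every node $a$.
\STATE Solve program~\eqref{eq:qp} with these estimates.
\STATE If the best single node has estimated influence above the value found, return that node.
\STATE Otherwise make $k$ independent draws. Each picks node $a$ with probability $y_a/k$, and picks nothing with the remaining probability.
\RETURN the nodes drawn.
\end{algorithmic}
\end{algorithm}

\subsection{Computing overlap using a ghost vertex}

Add to $G$ a \emph{ghost} vertex $g$, joined to each node independently with probability $1-e^{-h}$. Let $U$ be the set of nodes not connected to $g$. The notation $\cc$ always refers to $G$ without the ghost. Given $G$, each component $K$ lies in $U$ independently with probability $e^{-h|K|}$. Hence
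\[
u_h(T)=\Pr[T\subseteq U]\qquad\text{and}\qquad\Gamma_h(a,b)=\Cov(\one_{a\in U},\one_{b\in U}).
\]
In particular, $\Gamma_h$ is positive semidefinite and $\Psi$ is concave. We write $m_h(a)=1-u_h(\{a\})$ for the probability that $a$ reaches the ghost.

The next lemma shows that the program never overestimates influence.

\begin{lemma}\label{lem:cert}
For any feasible point of~\eqref{eq:qp}, the set $S$ obtained from the $k$ draws satisfies $\E[f(S)]\ge\Psi$.
\end{lemma}
\begin{proof}
Let $\mathcal K_s$ be the set of components of $G$ with size in $[s,2s)$. The draws hit $K\in\mathcal K_s$ with probability at least $1-e^{-y(K)}\ge1-e^{-y^s(K)}$. Therefore
\[
\E[f(S)]\ge\sum_s s\,\E\sum_{K\in\mathcal K_s}\big(1-e^{-y^s(K)}\big)
\ge\sum_s s\Big(\langle\pi_s,y^s\rangle-\frac12\E\sum_{K\in\mathcal K_s}y^s(K)^2\Big).
\]
Take $h=1/s$. For $K\in\mathcal K_s$ we have $e^{-h|K|}(1-e^{-h|K|})\ge e^{-2}(1-e^{-2})>1/9$. The lemma follows from
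\[
\langle y^s,\Gamma_{1/s}\,y^s\rangle=\Var\big(y^s(U)\big)\ge\E\Var\big(y^s(U)\mid G\big)\ge\frac19\E\sum_{K\in\mathcal K_s}y^s(K)^2.\qedhere
\]
\end{proof}

\section{Overlap and Connectivity in Arbitrary Graphs}\label{sec:cov}

In this section we bound overlap from above in terms of actual connections. Consider any finite graph whose edges are open independently, two distinct vertices $a$ and $g$, and nonnegative vertex weights $y$. Let $\mathcal C_v$ be the open component of $v$, let $U$ be the complement of $\mathcal C_g$, and let
\[
X=y(\mathcal C_a)\,\one_{a\in U}.
\]
Our goal is to bound $\Cov(\one_{a\in U},y(U))$ by moments of $X$. By continuity we may assume that all edge probabilities are below $1$. Replacing each edge by parallel edges, we may then assume that they are at most $1/2$.

\paragraph{The exploration.} Start from $B=\{a\}$. At each step, reveal an unrevealed edge from $B$ to some $v\notin B$, and add $v$ to $B$ if the edge is open. Stop when $g\in B$ or when no such edge remains. Given the history $\mathcal F$, we follow three martingales:
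\[
u=\Pr[a\in U\mid\mathcal F],\qquad N=\E[X\mid\mathcal F],\qquad Y=\E[y(U)\mid\mathcal F].
\]
At the end, $u=\one_{a\in U}$ and $N=X$.

Consider a step that reveals an edge of probability $q$ leading to $v$. Superscripts $0$ and $1$ denote the values after the edge is found closed or open. Let $\Pr^0$ and $\E^0$ refer to the law given the history and given that this edge is closed. This law is independent percolation on the remaining edges, with $B$ contracted to the vertex $a$. Define
\begin{align*}
\theta&={\Pr}^0[v\notin U\mid a\in U], & Q&=\E^0[y(\mathcal C_a);\ a\in U,\ v\notin U],\\
P&=\E^0[y(\mathcal C_v);\ a,v\in U,\ v\notin\mathcal C_a], & P'&=\E^0[y(\mathcal C_v);\ v\in U,\ a\notin U].
\end{align*}

\begin{lemma}\label{lem:step}
At every step,
\begin{gather*}
u^1=(1-\theta)u^0,\qquad N^1-N^0=P-Q,\qquad Y^0-Y^1=Q+P',\\
Q\le\theta N^0,\qquad u^0P'\le P.
\end{gather*}
\end{lemma}
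\begin{proof}
Opening the edge merges $\mathcal C_a$ with $\mathcal C_v$ and changes no other component. This gives the three identities.

Given $a\in U$, increasing functions of $\mathcal C_a$ and of $\mathcal C_g$ are negatively correlated (Lemma~\ref{lem:bhk}). Applied to $y(\mathcal C_a)$ and $\one_{v\in\mathcal C_g}$, this gives $Q\le\theta N^0$.

Finally, condition on $\mathcal C_v=K$, where $a,g\notin K$. The edges that do not touch $K$ are still independent, and deleting $K$ can only make $a\in U$ more likely. So $a\in U$ has conditional probability at least $u^0$. Weighting by $y(K)$ and averaging gives $P\ge u^0(P+P')$.
\end{proof}

Let $\Theta$ be the sum of $q\theta^2$ over all steps. It measures the risk of reaching $g$ that the exploration has run. We first bound the covariance in terms of $\Theta$, and then show that an exploration with large $\Theta$ is unlikely to avoid $g$.

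\begin{lemma}\label{lem:covtheta}
$\Cov(\one_{a\in U},y(U))\le3\,\E[X\Theta]$.
\end{lemma}
\begin{proof}
The final value of $u$ is $\one_{a\in U}$. So the covariance is the expected sum, over all steps, of the conditional covariance of the increments of $u$ and $Y$. By Lemma~\ref{lem:step} and the bound $(1-q)N^0\le N$, one step contributes
\begin{equation}\label{eq:incr}
q(1-q)\,\theta u^0(Q+P')\;\le\;Nq\theta^2+q(1-q)\theta P.
\end{equation}
We pay for the last term with the potential $\Phi=N\log(1/u)$. If $u=0$ then $N=0$, and we set $\Phi=0$. Since $u=(1-q\theta)u^0$ and $N=(1-q)N^0+qN^1$, the expected change of $\Phi$ in the step is
\[
\Delta=qN^1\log\frac1{1-\theta}+N\log(1-q\theta),
\]
where the first term is $0$ if $\theta=1$, in which case $N^1=0$. We use $\log\frac1{1-\theta}\ge\theta$, the bound $\log(1-w)\ge-w-w^2$ for $0\le w\le1/2$, and $N^1-N=(1-q)(P-Q)$. These give
\[
\Delta\;\ge\;q(1-q)\theta(P-Q)-Nq^2\theta^2\;\ge\;q(1-q)\theta P-2Nq\theta^2.
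\]
Hence the right side of~\eqref{eq:incr} is at most $\Delta+3Nq\theta^2$.

The potential starts nonnegative and ends at $0$, so the expected sum of the terms $\Delta$ is at most $0$. The factor $q\theta^2$ is determined by the history and $N=\E[X\mid\mathcal F]$, so the expected sum of the terms $Nq\theta^2$ is $\E[X\Theta]$.
\end{proof}

\begin{lemma}\label{lem:exptheta}
$\E[\one_{a\in U}(e^{\Theta/16}-1)]\le\Pr[a\notin U]$.
\end{lemma}
\begin{proof}
Let $u'$ be the value of $u$ after a step. Since $1-\sqrt{1-\theta}\ge\theta/2$, $q\le1/2$, and $u^0\ge u$,
\[
\big(\E[\sqrt{u'}\mid\mathcal F]\big)^2=u-q(1-q)\,u^0\big(1-\sqrt{1-\theta}\big)^2\le u\,(1-q\theta^2/8).
\]
So $\sqrt u\,\exp(\frac1{16}\sum q\theta^2)$, with the sum taken over past steps, is a supermartingale. It starts at a value at most $1$ and ends at $\one_{a\in U}e^{\Theta/16}$.
\end{proof}

Combining the two lemmas gives the main result of this section.

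\begin{theorem}\label{thm:cov}
For every $R\ge1$,
\[
\Cov\big(\one_{a\in U},\,y(U)\big)\le48\left(\E[X]\log R+\E[X^2]+\frac{\Pr[a\notin U]}{R}\right).
\]
\end{theorem}
\begin{proof}
For $w,z\ge0$ we have
\[
wz-w\log(1+w)=w\log\frac{e^z}{1+w}\le\frac{w}{1+w}(e^z-1-w)\le e^z-1.
\]
Take $w=RX$ and $z=\Theta/16$, and note that $\log(1+RX)\le\log R+X$. As $X=0$ when $a\notin U$,
\[
X\Theta/16\le X\log R+X^2+\one_{a\in U}(e^{\Theta/16}-1)/R.
\]
Take expectations and apply Lemmas~\ref{lem:covtheta} and~\ref{lem:exptheta}.
\end{proof}

For example, let $y$ be the indicator of a vertex $b$, and let $\tau$ be the probability that $a$ is connected to $b$ but not to $g$. Taking $R=1/\tau$ shows that the events $a\in\mathcal C_g$ and $b\in\mathcal C_g$ have covariance at most $48\tau(2+\log(1/\tau))$. The qualitative statement, that this covariance tends to zero with $\tau$ uniformly over graphs, was conjectured by Gladkov and Zimin~\cite{GZ24}.

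\section{Approximation for General Undirected Networks}\label{sec:general}

In this section we show that either program~\eqref{eq:qp} or a single node has a large value. Fix $\epsilon\in(0,1)$ and set
\[
\eta=\epsilon/2,\qquad W=\OPT(1-\epsilon),\qquad h=4\eta k/W,\qquad R=\log_2k+5.
\]
The letter $C$ denotes an absolute constant that may change from line to line. We assume that all $q_{ab}<1$, and remove this assumption in Lemma~\ref{lem:value}.

The \emph{capacity} of $T\subseteq V$ is
\[
\Lambda(T)=-\log\Pr[T\subseteq U],
\]
computed at strength $1-\eta$ with ghost parameter $h$. Capacity is monotone and vanishes on the empty set. It is submodular by Lemma~\ref{lem:bk}. A node is \emph{reliable} if it reaches this ghost with probability more than $\eta$ at strength $1-\eta$. Let $Z$ be the set of reliable nodes. Every $a\in Z$ has $m_h(a)\ge\eta$ in the true network.

\paragraph{Overview of analysis.} The reliable nodes have large capacity (Lemma~\ref{lem:cap}), so they support a heavy fractional seed set $x$ that is dominated by capacity (Lemma~\ref{lem:weights}). In the true network, a component rarely has much more capacity than its size accounts for, so it rarely carries much of $x$ (Lemma~\ref{lem:sprinkle}). Theorem~\ref{thm:cov} turns this into a bound on the overlap of $x$ summed over all scales (Lemma~\ref{lem:overlap}). A multiple of $x$ is then a good solution to the program (Lemma~\ref{lem:value}).

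The first lemma is Vanneuville's comparison argument~\cite{Van23}, applied to a set of nodes in an inhomogeneous network.

\begin{lemma}\label{lem:cap}
If $Z\subseteq T\subseteq V$, then $\Lambda(T)\ge h\,f_{1-\epsilon}(T)$.
\end{lemma}
\begin{proof}
Work at strength $1-\eta$, and write $J'=(1-\eta)J$. Since $\E[\one_{T\subseteq U}\,e^{h|\cc(T)|}]=1$, Jensen's inequality gives
\[
\Lambda(T)=\log\E\big[e^{h|\cc(T)|}\mid T\subseteq U\big]\ge h\,\E\big[\,|\cc(T)|\mid T\subseteq U\big].
\]

Explore $\cc(T)$ one edge at a time under the law conditioned on $T\subseteq U$, without revealing ghost edges. Let $B\supseteq T$ be the current set, and let the next edge $e$ lead to $v\notin B$. Consider the random graph formed by the unrevealed edges other than $e$. If $e$ is closed, the event $T\subseteq U$ says that no node of $B$ reaches $g$ in this graph. If $e$ is open, it says in addition that $v$ does not reach $g$ in this graph. Both requirements are decreasing events, and the second has probability at least $1-\eta$ because $v\notin Z$. By Harris's inequality (Lemma~\ref{lem:harris}) and Bayes' rule, the conditional odds that $e$ is open are at least
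\[
(1-\eta)(e^{J'_e}-1)\ge e^{(1-\eta)J'_e}-1\ge e^{(1-\epsilon)J_e}-1.
\]
These are the odds of $e$ at strength $1-\epsilon$.

Generate the conditioned exploration from independent uniform labels on the edges, opening an edge when its label is at most its conditional probability. Use the same labels to generate the graph at strength $1-\epsilon$. Every edge leaving the final set $B$ was found closed, so it is also closed at strength $1-\epsilon$. Thus $B$ contains all nodes connected to $T$ at that strength, and $\E[\,|\cc(T)|\mid T\subseteq U]\ge f_{1-\epsilon}(T)$.
\end{proof}

\begin{lemma}\label{lem:weights}
There is a vector $x\ge0$, supported on $Z$, with $x(V)=2\eta k$ and $x(T)\le\Lambda(T)$ for all $T\subseteq V$.
\end{lemma}
\begin{proof}
Let $S^\star$ be optimal at strength $1-\epsilon$. Lemma~\ref{lem:cap} gives $\Lambda(Z\cup S^\star)\ge hW=4\eta k$. Each $v\notin Z$ has $\Lambda(\{v\})\le-\log(1-\eta)\le2\eta$. By subadditivity, $\Lambda(Z)\ge2\eta k$.

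Order $Z$ as $b_1,b_2,\dots$ and take the greedy vector~\cite{Edm70}
\[
x_{b_i}=\Lambda(\{b_1,\dots,b_i\})-\Lambda(\{b_1,\dots,b_{i-1}\}).
\]
Its total is $\Lambda(Z)$, and submodularity gives $x(T)\le\Lambda(T\cap Z)\le\Lambda(T)$. Scale it down to total $2\eta k$.
\end{proof}

Fix this vector $x$. The next lemma uses the gap between strengths $1-\eta$ and $1$.

\begin{lemma}\label{lem:sprinkle}
In the true network, every node $a$ satisfies $\E\exp\big(\eta\,x(\cc(a))-2h|\cc(a)|\big)\le1$.
\end{lemma}
\begin{proof}
Generate $G$ as the union of independent \emph{blue} edges, with rates $(1-\eta)J$, and \emph{red} edges, with rates $\eta J$. Color the ghost edges blue. Let $A$ be the set of nodes joined to $g$ by a blue path, and let $A_K$ be the same set after the nodes of $K$ are deleted. Write $J(K,A)$ for the total rate between $K$ and $A$, and let $D(K)=\E\,J(K,A_K)$.

A set $K$ is disjoint from $A$ exactly when it has no ghost edge and no blue edge to $A_K$. By Jensen's inequality,
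\begin{equation}\label{eq:touch}
x(K)\le\Lambda(K)=h|K|-\log\E\,e^{-(1-\eta)J(K,A_K)}\le h|K|+D(K).
\end{equation}

Next condition on $A$, with $a\notin A$. This reveals no red edge and no edge inside $V\setminus A$. Condition also on the component $K$ of $a$ in the subgraph of $G$ induced by $V\setminus A$. Then $a\in U$ exactly when no red edge joins $K$ to $A$. This has probability $e^{-\eta J(K,A)}$, and it implies $\cc(a)=K$. Hence
\[
\E\big[\one_{a\in U}\,e^{\eta J(\cc(a),A)}\big]=\Pr[a\notin A]\le1.
\]
The event $\{\cc(a)=K,\ a\in U\}$ has probability $\Pr[\cc(a)=K]\,e^{-h|K|}$. It implies $A=A_K$. It depends only on edges touching $K$, so it is independent of $A_K$. A second use of Jensen's inequality gives
\[
\sum_K\Pr[\cc(a)=K]\;e^{\eta D(K)-h|K|}\le1.
\]
By~\eqref{eq:touch}, $\eta x(K)-2h|K|\le\eta D(K)-h|K|$, which completes the proof.
\end{proof}

For a scale $s$ write $\lambda=hs$. We define the total reward and total overlap of a node by
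\[
L(a)=\sum_{s\le W}\frac{\lambda}{1+\lambda}\,\pi_s(a),
\qquad
H(a)=\sum_{s\le W}\frac{\lambda}{(1+\lambda)^2}\sum_b\Gamma_{1/s}(a,b)\,x_b.
\]

\begin{lemma}\label{lem:overlap}
Every $a\in Z$ satisfies $H(a)\le C\,m_h(a)\,(\log R)/\eta$.
\end{lemma}
\begin{proof}
Let $\sigma=h|\cc(a)|$ and $r=\eta\,x(\cc(a))$. Let $m=m_h(a)=\E[1-e^{-\sigma}]\ge\eta$, and let $\xi=(r-2\sigma)_+$. Lemma~\ref{lem:sprinkle} says that $\E[e^{r-2\sigma}-1]\le0$, so
\[
\E[\xi+\xi^2/2]\le\E(e^{r-2\sigma}-1)_+\le\E(1-e^{r-2\sigma})_+\le\E[1-e^{-2\sigma}]\le2m.
\]
Also $r/(1+\sigma)\le2\sigma/(1+\sigma)+\xi\le2(1-e^{-\sigma})+\xi$. Therefore
\begin{equation}\label{eq:mom}
\E\Big[\Big(\frac r{1+\sigma}\Big)^p\Big]\le Cm\qquad\text{for }p=1,2.
\end{equation}

For each scale $s\le W$, apply Theorem~\ref{thm:cov} to $G$ with a ghost of parameter $1/s$ and with weights $y=\eta x/(1+\lambda)$. Then $X=\one_{a\in U}\,r/(1+\lambda)$ and $\Pr[a\in U\mid G]=e^{-\sigma/\lambda}$. Multiplying by $\lambda/(1+\lambda)$ and summing over scales gives
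\[
\eta H(a)\le48\big(M_1\log R+M_2+M_0/R\big),
\]
where
\[
M_0=\sum_{s\le W}\frac{\lambda}{1+\lambda}\,m_{1/s}(a)
\qquad\text{and}\qquad
M_p=\E\Big[r^p\sum_{s\le W}\frac{\lambda\,e^{-\sigma/\lambda}}{(1+\lambda)^{1+p}}\Big]\quad\text{for }p=1,2.
\]

The values of $\lambda$ form a geometric progression of ratio $2$. For $p=1,2$, each term of the inner sum is at most $\min(\lambda,1/\lambda)$, and also at most $\sigma^{-p}(\sigma/\lambda)^pe^{-\sigma/\lambda}$. The inner sum is therefore at most $C\min(1,\sigma^{-p})\le C(1+\sigma)^{-p}$. By~\eqref{eq:mom}, $M_1,M_2\le Cm$.

For $M_0$, the function $w\mapsto m_w(a)$ is increasing and concave, and it vanishes at $0$. As $1/s=h/\lambda$, we get $m_{1/s}(a)\le m\max(1,1/\lambda)$. Each term of $M_0$ is therefore at most $\min(\lambda,m)$. The terms with $\lambda\le\eta$ sum to at most $2\eta\le2m$. Since $\lambda\le hW=4\eta k$, there are at most $\log_2k+3$ other terms. Hence $M_0\le Rm$, and the lemma follows.
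\end{proof}

Let $\Psi^\star$ be the optimal value of~\eqref{eq:qp}, and let $M=\max\big(\Psi^\star,\max_af(\{a\})\big)$.

\begin{lemma}\label{lem:value}
For every network, $M\ge\eta^2W/(C\log R)$.
\end{lemma}
\begin{proof}
Both $M$ and $W$ are continuous in the edge probabilities, so we may assume that all $q_{ab}<1$. If some node has $\Pr[|\cc(a)|\ge W]\ge\eta/2$, then $f(\{a\})\ge\eta W/2$ and we are done. Assume there is no such node.

Let $a\in Z$ and $\sigma=h|\cc(a)|$. If $s\le|\cc(a)|<2s$, then $\lambda\ge\sigma/2$, so $\lambda/(1+\lambda)\ge\min(1,\sigma)/3$. Hence
\[
L(a)\ge\tfrac13\,\E\big[1-e^{-\sigma};\ |\cc(a)|<W\big]\ge\tfrac13\big(m_h(a)-\eta/2\big)\ge m_h(a)/6.
\]
Let $C_0\ge1$ be a constant for which Lemma~\ref{lem:overlap} holds, and let $t=\eta/(60C_0\log R)$. Set $y=tx$. Set $y^s=tx/(1+\lambda)$ for $s\le W$, and $y^s=0$ for larger scales. This point is feasible, because $y(V)=2t\eta k\le k$. Its value is
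\[
\Psi=\frac1h\sum_ax_a\big(tL(a)-5t^2H(a)\big)
\ge\frac t{12h}\sum_ax_a\,m_h(a)
\ge\frac{t\eta}{12}\cdot\frac{x(V)}h=\frac{t\eta W}{24}.\qedhere
\]
\end{proof}

We can now state the approximation guarantee.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every undirected network and every budget $k$. Suppose that $\D$ gives probability at least $\rho$ to each set of size one or two, and let $\delta\in(0,1)$. Given $O(\rho^{-1}n^8\log(n/\delta))$ samples, \textsc{Scope} runs in polynomial time and returns a set $S$ of at most $k$ nodes. With probability at least $1-\delta$ over the samples,
\[
\E[f(S)]\ge\frac{c\,\epsilon^2}{\log\log(16k)}\cdot\OPT(1-\epsilon)\qquad\text{for all }\epsilon\in(0,1),
\]
where the expectation is over the draws of the algorithm.
\end{theorem}
\begin{proof}
With probability at least $1-\delta$, the output satisfies $\E[f(S)]\ge M/2$ (Lemma~\ref{lem:est}). Neither the algorithm nor $M$ depends on $\epsilon$. Apply Lemma~\ref{lem:value} for each $\epsilon$, noting that $\log R\le C\log\log(16k)$.
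\end{proof}

At most strengths, the weakened optimum is close to the true one. This gives the following corollary (proof in Appendix~\ref{app:most}).

\begin{corollary}\label{cor:most}
Fix any undirected network, a budget $k$, and $\kappa\in(0,1)$. For all values of $\log\beta\in\mathbb R$ outside a set of measure at most $\kappa$, \textsc{Scope} is an
\[
\Omega\!\left(\frac{\kappa^2}{\log^2n\cdot\log\log(16k)}\right)
\]
approximation for learning to influence the network at strength $\beta$. In particular, on any fixed graph whose edges share one probability $q$, this ratio holds for all $q\in[0,1]$ outside a set of measure at most $\kappa$.
\end{corollary}

\section{Discussion}

Theorem~\ref{thm:main} removes the structural assumptions of~\cite{BIS17}, but it does not contain their theorem, and three questions remain open.

First, their ratio on the stochastic block model is constant. Our factor $\log\log k$ enters only through the term $\log R$ of Theorem~\ref{thm:cov}, and we do not know whether it is needed.

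Second, they allow samples with many seeds, while we need sets of size one and two to occur. For the product distribution with marginals $k/n$, our sample bound is polynomial only when $k=O(\log n)$.

Third, our guarantee is weak when $\OPT(1-\epsilon)$ is far below $\OPT(1)$ even for small $\epsilon$. This is the analogue of the critical communities excluded in~\cite{BIS17}.

{\footnotesize
\begin{thebibliography}{DERST26}
\bibitem[AB87]{AB87} M.~Aizenman and D.~Barsky. Sharpness of the phase transition in percolation models. \emph{Communications in Mathematical Physics}, 1987.
\bibitem[BHK06]{BHK06} J.~van den Berg, O.~H\"aggstr\"om, and J.~Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures \& Algorithms}, 2006.
\bibitem[BIS17]{BIS17} E.~Balkanski, N.~Immorlica, and Y.~Singer. The importance of communities for learning to influence. In \emph{NIPS}, 2017. arXiv:1801.07355.
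\bibitem[BK01]{BK01} J.~van den Berg and J.~Kahn. A correlation inequality for connection events in percolation. \emph{Annals of Probability}, 2001.
\bibitem[BRS16]{BRS16} E.~Balkanski, A.~Rubinstein, and Y.~Singer. The power of optimization from samples. In \emph{NIPS}, 2016.
\bibitem[BRS17]{BRS17} E.~Balkanski, A.~Rubinstein, and Y.~Singer. The limitations of optimization from samples. In \emph{STOC}, 2017.
\bibitem[CSZZ21]{CSZZ21} W.~Chen, X.~Sun, J.~Zhang, and Z.~Zhang. Network inference and influence maximization from samples. In \emph{ICML}, 2021.
\bibitem[DERST26]{DERST26} S.~Diskin, P.~Easo, R.~Ramanan Radhakrishnan, B.~Sudakov, and V.~Tassion. Supercritical sharpness of percolation. arXiv:2603.03257, 2026.
\bibitem[Edm70]{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem[EEMR22]{EEMR22} D.~Eckles, H.~Esfandiari, E.~Mossel, and M.~A.~Rahimian. Seeding with costly network information. \emph{Operations Research}, 2022.
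\bibitem[GZ24]{GZ24} N.~Gladkov and A.~Zimin. Bond percolation does not simulate site percolation. arXiv preprint, 2024.
\bibitem[Har60]{Har60} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 1960.
\bibitem[KKT03]{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem[LNO21]{LNO21} G.~Lugosi, G.~Neu, and J.~Olkhovskaya. Learning to maximize global influence from local observations. arXiv:2109.11909, 2021.
\bibitem[Van23]{Van23} H.~Vanneuville. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110, 2023.
\end{thebibliography}}

\appendix

\section{Correlation Inequalities}

We use three known inequalities. Each holds on any finite graph whose edges are open independently, with arbitrary probabilities. As before, $\mathcal C_v$ is the open component of $v$, and $U$ is the complement of $\mathcal C_g$ for a fixed vertex $g$.

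\begin{lemma}[\cite{Har60}]\label{lem:harris}
If $E$ and $F$ are decreasing events, then $\Pr[E\cap F]\ge\Pr[E]\Pr[F]$.
\end{lemma}

\begin{lemma}[\cite{BK01}]\label{lem:bk}
For all vertex sets $S$ and $T$,
\[
\Pr[S\subseteq U]\,\Pr[T\subseteq U]\le\Pr[S\cap T\subseteq U]\,\Pr[S\cup T\subseteq U].
\]
\end{lemma}

\begin{lemma}[\cite{BHK06}]\label{lem:bhk}
If $\phi$ and $\psi$ are increasing functions and $\Pr[a\in U]>0$, then
\[
\E[\phi(\mathcal C_a)\,\psi(\mathcal C_g)\mid a\in U]\le\E[\phi(\mathcal C_a)\mid a\in U]\cdot\E[\psi(\mathcal C_g)\mid a\in U].
\]
\end{lemma}

\section{Estimates of Rewards and Overlaps}\label{app:est}

Let $\zeta=1/(1000n^4)$. We estimate $\pi_s(a)$, $f(\{a\})/n$, and $u_{1/s}(T)$ for $|T|\in\{1,2\}$ by averaging over the samples with the relevant seed set. Substituting these estimates in the definition of overlap gives a symmetric matrix $\hat\Gamma_{1/s}$. The algorithm uses $\tilde\Gamma_{1/s}=\hat\Gamma_{1/s}+3n\zeta I$ in~\eqref{eq:qp}, and solves the program to additive error $1/16$. If some $\tilde\Gamma_{1/s}$ is not positive semidefinite, it returns an arbitrary node.

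\begin{lemma}\label{lem:est}
With $O(\rho^{-1}n^8\log(n/\delta))$ samples, \textsc{Scope} runs in polynomial time. With probability at least $1-\delta$, its output satisfies $\E[f(S)]\ge M/2$.
\end{lemma}
\begin{proof}
Maximizing a concave quadratic function under linear constraints takes polynomial time.

By the Chernoff bound, with probability at least $1-\delta/2$ every set of size one or two occurs in at least $C\zeta^{-2}\log(n/\delta)$ samples. There are $O(n^2\log n)$ estimates, each an average of independent variables in $[0,1]$. By Hoeffding's inequality, they all have error at most $\zeta$, except with further probability $\delta/2$.

In that case each entry of $\hat\Gamma_{1/s}$ has error at most $3\zeta$. So $0\preceq\tilde\Gamma_{1/s}-\Gamma_{1/s}\preceq6n\zeta I$, and $\tilde\Gamma_{1/s}$ is positive semidefinite. At any feasible point, the estimated objective differs from $\Psi$ by at most
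\[
\sum_ss\,(\zeta k+30n\zeta k^2)\le62n^4\zeta\le1/16.
\]
Each $f(\{a\})$ is also known to within $1/16$. The option chosen by the algorithm therefore has estimated value at least $M-2/16$. Its true value, $\Psi$ or $f(\{a\})$, is at least $M-3/16$. By Lemma~\ref{lem:cert}, and since $M\ge1$, we get $\E[f(S)]\ge M/2$.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:general}}\label{app:most}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
The function $\varphi(t)=\log_2\OPT(e^t)$ is nondecreasing, with values in $[0,\log_2n]$. Let $d=\kappa/\log_2n$. Then
\[
\int_{\mathbb R}\big(\varphi(t)-\varphi(t-d)\big)\,dt\le d\log_2n=\kappa.
\]
So $\varphi(t)-\varphi(t-d)\le1$ outside a set of measure at most $\kappa$. For such a $t$, apply Theorem~\ref{thm:main} to the network at strength $\beta=e^t$, with $\epsilon=1-e^{-d}\ge d/2$. The benchmark in the theorem is then $\OPT(e^{t-d})\ge\OPT(e^t)/2$, which gives the stated ratio.

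For the last claim, give every edge of the graph rate $1$. At strength $e^t$, the edge probability is $q=1-\exp(-e^t)$. This map from $\mathbb R$ onto $(0,1)$ is $1$-Lipschitz, so the exceptional values of $q$ also have measure at most $\kappa$.
\end{proof}

\end{document}
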